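# Extreme Classification via Two Negative Samples: How Much of the Softmax Can Negative Sampling Guarantee?

Claude

*Autonomous unpublished manuscript*

## Abstract

Adversarial negative sampling (Bamler & Mandt, 2020) freezes a cheap auxiliary model, trains a correction against one negative label per data point, and combines the two at test time. It reproduces softmax classification if the correction can be an arbitrary function. We ask what survives otherwise: which fraction of the softmax's log-likelihood improvement over the auxiliary model can be guaranteed for all data and all model classes? Suppose that the auxiliary model gives probability at least $1/M$ to every observed label. We prove that (i) with one negative, the best fraction lies between $1/M$ and $2/(M-1)$, whatever the loss and the bias removal; (ii) with a fixed number $m\ge2$ of negatives, a convex loss guarantees $(c_m+o(1))/\log M$, where $c_m>0$ solves $e^{c}=1+mc$, and this constant is optimal among losses that are monotone in the negative scores; (iii) for arbitrary losses and $m\le\sqrt M$, the optimum is $(2+o(1))\log m/\log M$ as $m$ grows.

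## 1 Introduction

Softmax training over $C$ classes evaluates $C$ scores per data point. Negative sampling evaluates only a few. Bamler & Mandt (2020) draw a single negative label from a pretrained auxiliary model $p_\text{n}(y|x)$, fit scores $\xi_y(x)$ by logistic regression, and remove the resulting bias by predicting with $\xi_y(x)+\log p_\text{n}(y|x)$. Their main model thus learns a correction to the auxiliary model.

They justify this procedure in the nonparametric limit, where every score is a free variable. Restricted models behave differently. In their appendix, a linear model reaches 33.6% accuracy with the softmax and 26.4% with uniform negative sampling.

The two-stage design suggests a way to measure such a gap. Fitting the correction with the full softmax would improve on the auxiliary model by some number of nats. We ask what share of this improvement can be guaranteed without the full softmax, assuming neither a correct model nor bounded scores. Our contributions are as follows.

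1. We define this approximation ratio, and we propose a convex loss with a new form of bias removal (Section 2).
2. We prove that the method has ratio $(c_m+o(1))/\log M$ for every $m\ge2$, and that no monotone loss has a better constant (Theorems 1 and 2). For example, $c_2\approx1.256$.
3. We prove that the optimal ratio with one negative is only $\Theta(1/M)$. The upper bound also covers every loss that adds up separate terms for its negatives (Theorem 3).
4. We show that non-monotone losses gain a factor of two for large $m$, and no more (Theorem 4).

Section 3 contains the theorems and Section 4 evaluates them. Sections 5 and 6 cover related work and conclusions.

## 2 A Softmax Approximation with a Guarantee

### 2.1 The Approximation Ratio of Negative Sampling

**Softmax Gain (Notation).** Let $\mathcal D$ be a finitely supported distribution of pairs $(x,y)$, with labels in a finite set. For an integer $M\ge2$, we call $(\mathcal D,p_\text{n})$ an *$M$-problem* if $p_\text{n}(y|x)\ge1/M$ at every data point. Uniform noise has $M=C$. The *gain* of a predictor $\hat p$ is

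$$\operatorname{Gain}(\hat p)=\mathbb E_{\mathcal D}\log\frac{\hat p(y|x)}{p_\text{n}(y|x)}.$$

A score function $\xi$ defines the corrected softmax $p_\xi(y|x)=p_\text{n}(y|x)e^{\xi_y(x)}/Z(x)$, where $Z(x)$ normalizes. Its gain is

$$G(\xi)=\mathbb E_{\mathcal D}[g_y],\qquad g_y=\xi_y(x)-\log Z(x).$$

Full softmax training maximizes $G$. In an $M$-problem, $g_y\le\log M$ on the data. We usually drop $x$ from the notation, and we write $\mathbf e_y$ for a unit vector.

**Methods.** A *method with $m$ negatives* has three parts, all of which may depend on $M$.

- A *sampler* draws labels $y_1,\dots,y_m$ from a law that depends only on $y$ and $p_\text{n}(\cdot|x)$.
- A real-valued *loss* depends on the scores $\xi_y,\xi_{y_1},\dots,\xi_{y_m}$. It may also depend on these labels and on $p_\text{n}(\cdot|x)$. Its expectation is $L(\xi)$.
- A *readout* maps $p_\text{n}(\cdot|x)$ and the entire score vector $\xi(x)$ to a distribution $\hat p_\xi(\cdot|x)$. This generalizes bias removal.

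A method is *monotone* if raising the score of a label other than $y$ never lowers the loss. Logistic negative sampling, sampled softmax and InfoNCE are monotone.

**Ratio.** A method has *ratio* $\rho\ge0$ if, for every $M$-problem and all score functions $\hat\xi,\xi$ with $G(\xi)\ge0$,

$$L(\hat\xi)\le L(\xi)\quad\Longrightarrow\quad\operatorname{Gain}(\hat p_{\hat\xi})\ge\rho\,G(\xi).\tag{1}$$

Thus, in every model class, minimizing the sampled loss recovers a fraction $\rho$ of any improvement that the softmax can achieve. Let $\rho_m(M)$ be the supremum of the ratios of all methods, and $\rho^{\rm mon}_m(M)$ the supremum over monotone methods.

### 2.2 Clipped Negative Sampling

**Overview.** Write $\operatorname{lme}(z_1,\dots,z_m)=\log\big(\frac1m\sum_je^{z_j}\big)$. Our method has two constants, $T$ and $\lambda$, which Theorem 1 specifies. It consists of three steps.

1. Fit and freeze an auxiliary model $p_\text{n}$.
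2. Draw $y_1,\dots,y_m$ independently from $p_\text{n}$, and train with
$$\ell=\max\big\{\operatorname{lme}(\xi_{y_1},\dots,\xi_{y_m})-\xi_y,\;-T\big\}.\tag{2}$$
3. For each label $y$, let $S_y=-\mathbb E[\ell]$, with $y$ as the positive label and the expectation over the negatives. Predict with
$$\hat p_\xi(y|x)\propto p_\text{n}(y|x)\,e^{\lambda S_y}.\tag{3}$$

**Why the Usual Bias Removal Fails.** A sampled loss barely notices one very large wrong score. Take uniform noise on $M\ge3m$ labels and $T\ge3$, and let $x$ encode the label $y$ and a wrong label $y'$. The scores $\xi=\mathbf e_y$ have $L(\xi)\ge-1$, and $G(\xi)\to1$ as $M\to\infty$. The scores $\hat\xi=3\mathbf e_y+(M/m)\mathbf e_{y'}$ have $L(\hat\xi)\le-1$, as one sees by bounding lme by the sum of its arguments. Yet at every inverse temperature $\beta\ge0$,

$$G(\beta\hat\xi)\le3\beta-\max\{0,\beta M/m-\log M\}\le 3m\log M/M.$$

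Eq. 3 avoids this failure because $S_y\le T$.

**Why the Second Negative Matters.** We first give the intuition. The analysis needs the weights in Eq. 3 to sum to at most one. Raise the scores of a small fraction $u$ of the labels from zero to a large $T$. These labels have $S_y\approx T$, and the others have $S_y\approx-muT$. With $c=\lambda T$, the requirement to first order in $u$ is

$$e^c-1\le mc.$$

This has a positive solution exactly when $m>1$. We denote the largest solution by $c_m$. It satisfies $c_m=\log m+\log\log m+o(1)$.

**Cost.** Eq. 2 is convex and $\sqrt2$-Lipschitz in the score vector. For linear models, the standard guarantees for stochastic subgradient descent therefore apply, with $m+1$ scores per step. In case (a) of Theorem 1, one can also sample from a predictor with the same guarantee using only $m+1$ scores (Appendix A.1).

## 3 Theoretical Aspects

The calculation above concerns one special score vector. The following lemma shows that, when lme is replaced by the maximum, the same constant works for all score vectors.

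**Lemma 1.** *Let $m\ge2$ and $c=c_m$, and let $z_0,\dots,z_m$ be i.i.d. with finite support. Then $X=\mathbb E\big[\min\{c,\,z_0-\max_{j\ge1}z_j\}\,\big|\,z_0\big]$ satisfies $\mathbb E\,e^X\le1$.*

*Proof.* We first show that

$$\log(1+mcu)\le c\,\big(1-(1-u)^m\big)\qquad(0\le u\le1).\tag{4}$$

The right side minus the left side vanishes at $u=0$ and $u=1$. Its derivative has the sign of $(m-1)\log(1-u)+\log(1+mcu)$, which is concave and vanishes at zero. The difference therefore first increases and then decreases, which proves Eq. 4.

Let $u(t)=\Pr(z_1\ge t)$. Applying Eq. 4 and discarding the range $t>z_0+c$ gives

$$X=c-\int_{z_0-c}^\infty\!\big(1-(1-u(t))^m\big)\,dt\le c-\frac1c\int_{z_0-c}^{z_0}\!\log\big[(1+mc\,u(t))(1+mc\,u(t+c))\big]dt.$$

We exponentiate and apply Jensen's inequality to the average over $t$. Since $\Pr(z_0-c<t\le z_0)=u(t)-u(t+c)$, we obtain

$$\mathbb E\,e^X\le\frac1c\int_{\mathbb R}\frac{e^c\,\big(u(t)-u(t+c)\big)}{(1+mc\,u(t))(1+mc\,u(t+c))}\,dt=\frac1c\int_{\mathbb R}\big(F(t)-F(t+c)\big)\,dt,$$

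where $F=e^cu/(1+mcu)$. The last expression telescopes to $F(-\infty)-F(\infty)=1$. ∎

We also use the elementary bound

$$\log\cosh s\ge\frac{s^2}{2+|s|}.\tag{5}$$

It follows by comparing derivatives, since $(2+s)^2\le2+2e^{2s}$ for $s\ge0$.

**Theorem 1.** *Let $m\ge2$ and $T>0$, and choose $\lambda$ in either of two ways:*

- *(a) $\lambda=\frac1T\log\frac{m+1}2$, provided that $T\ge2+\log m$;*
- *(b) $\lambda=c_m/(T+K_m)$, where $K_m=64(1+4c_m)\,m\log m$.*

*Then the method in Eqs. 2–3 satisfies, whenever $L(\hat\xi)\le L(\xi)+\varepsilon$,*

$$\operatorname{Gain}(\hat p_{\hat\xi})\ge\lambda\big(\mathbb E_{\mathcal D}\min\{g_y,T-1\}-\varepsilon\big),\tag{6}$$

*where $g_y$ belongs to $\xi$. In particular, it has ratio $\lambda$ if $T\ge1+\log M$.*

*Proof.* We establish two inequalities for every score vector:

$$S_y\ge\min\{g_y,T-1\},\tag{7}$$

$$\sum_yp_\text{n}(y)\,e^{\lambda S_y}\le1.\tag{8}$$

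Eq. 8 for $\hat\xi$ gives $\operatorname{Gain}(\hat p_{\hat\xi})\ge-\lambda L(\hat\xi)$. Eq. 7 for $\xi$ gives $-L(\xi)\ge\mathbb E_{\mathcal D}\min\{g_y,T-1\}$. Together they imply Eq. 6.

*Eq. 7.* Shift the scores so that $Z=1$. Put $\delta=e^{\xi_y-T}$ and $w=\frac1m\sum_je^{\xi_{y_j}}$. Then $\mathbb Ew=1$ and $S_y=\xi_y-\mathbb E\log\max\{w,\delta\}$. For every $w_0\ge e\delta$,

$$\log\max\{w,\delta\}\le\log w_0-1+w/w_0.\tag{9}$$

For $w_0=\max\{1,e\delta\}$, the right side has expectation at most $\log w_0$. This is Eq. 7.

*Eq. 8.* Appendix A.1 treats case (a). For case (b), let $z_0,\dots,z_m$ be the scores of independent draws from $p_\text{n}$, shifted to have median zero. Let $h=32m\log m$. Write $z_j=\alpha_j+\beta_j$, where $\alpha_j$ is $z_j$ clipped to $[-h,h]$. Below, lme and max range over $j\ge1$, and $B$ is the event that $\beta_j\ne0$ for some $j\ge1$.

Both $\alpha_j$ and $\beta_j$ are nondecreasing in $z_j$. Chebyshev's sum inequality therefore gives

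$$\operatorname{lme}z\ge\operatorname{lme}\alpha+\operatorname{lme}\beta\ge\operatorname{lme}\alpha+\max\beta-\mathbf 1_B\log m.$$

Since $\alpha_0-\operatorname{lme}\alpha\ge-2h$, the value of $S$ at the draw with index $0$ is at most $X+Y$, where

$$X=\mathbb E\big[\min\{T+2h,\,\beta_0-\max\beta\}\,\big|\,z_0\big],\qquad Y=\alpha_0-\mathbb E\operatorname{lme}\alpha+\Pr(B)\log m.$$

After rescaling, Lemma 1 gives $\mathbb Ee^{\lambda_1X}\le1$ for $\lambda_1=c_m/(T+2h)$.

To bound $Y$, let $v=\operatorname{Var}\alpha_0$. A mean of $m$ numbers is an average of means of pairs. By concavity of the logarithm and Eq. 5,

$$\mathbb E\operatorname{lme}\alpha\ge\mathbb E\alpha_0+\mathbb E\log\cosh\frac{\alpha_1-\alpha_2}2\ge\mathbb E\alpha_0+\frac v{4h}.$$

Because zero is a median, $2v=\mathbb E(\alpha_1-\alpha_2)^2\ge\frac12h^2\Pr(\beta_1\ne0)$. Hence $\Pr(B)\log m\le4mv\log m/h^2=v/(8h)$. With $\lambda_2=1/(8h)$, we obtain $Y\le\alpha_0-\mathbb E\alpha_0-\lambda_2v$. The bound $e^s\le1+s+s^2$ for $|s|\le1$ then yields

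$$\mathbb Ee^{\lambda_2Y}\le(1+\lambda_2^2v)\,e^{-\lambda_2^2v}\le1.$$

Finally, $1/\lambda=1/\lambda_1+1/\lambda_2$, so Hölder's inequality gives Eq. 8. ∎

**Hard Problems.** The next three theorems use one family of examples. The noise and the true label $y$ are uniform on $M$ labels. The input is a pair of vectors $a,b\in\{0,1\}^M$, generated as follows.

- Set $a_y=b_y$ to a Bernoulli$(q)$ bit.
- Draw $U,U'\in[0,1]$ independently of each other and of everything so far.
- Fill the other entries of $a$ with independent Bernoulli$(U)$ bits, and those of $b$ with independent Bernoulli$(U')$ bits.

We compare the linear scores $\xi=\tau a$ and $\hat\xi=\tau b$ for $\tau>0$. The gain of any readout of $\hat\xi$, even one chosen with knowledge of $\mathcal D$, is at most the mutual information $I(y;b)$. Comparing the law of $b$ given $(y,U')$ with $M$ independent Bernoulli$(U')$ bits shows that

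$$\operatorname{Gain}(\hat p_{\hat\xi})\le I(y;b\,|\,U')\le\mathbb E\operatorname{kl}(q\,\|\,U'),\tag{10}$$

where kl is the relative entropy between Bernoulli laws.

**Theorem 2.** *For $m\ge2$ and $M\ge8$,*

$$\frac{c_m}{\log M+K_m+1}\le\rho_m^{\rm mon}(M)\le\frac{c_m}{\log M-2}.$$

*Proof.* The lower bound is Theorem 1(b) with $T=1+\log M$.

For the upper bound, fix $r>m$ and a small $u>0$. Take $q=ru$ and $U'=u$, and let $U\in\{0,1\}$ have mean $mu$. On any set of at most $m$ wrong labels, $b$ is nonzero with probability at most $mu$, while $a$ is all ones with probability $mu$. The two can thus be coupled so that $b\le a$ on this set. Hence $L(\hat\xi)\le L(\xi)$ for every monotone method.

Let $\psi(\tau)=\tau-\log\big(1+(e^\tau-1)/M\big)$. Then $g_y=\psi(\tau)$ if $a=\mathbf e_y$, and $g_y=\psi(-\tau)$ if $a=\mathbf 1-\mathbf e_y$. These events have probabilities $ru+O(u^2)$ and $mu+O(u^2)$. Otherwise $a$ is constant and $g_y=0$. Letting $u\to0$ in Eqs. 1 and 10 gives

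$$\rho\le\frac{r\log r-r+1}{r\,\psi(\tau)+m\,\psi(-\tau)},\tag{11}$$

whenever the denominator is positive.

Choose $r=e^{c_m}$ and $\tau=\log M-1$. The numerator is $(r-m)c_m$. Since $\psi(\tau)\ge\tau-1/e$ and $\psi(-\tau)\ge-\tau$, the denominator is at least $(r-m)\tau-r/e$. For $m\ge2$ we have $1.6m-1\le m\log(1.6m)$, so $r\ge1.6m$ and thus $r/e\le r-m$. The denominator is therefore at least $(r-m)(\log M-2)$. ∎

**Theorem 3.** *For one negative,*

$$\frac1M\le\rho_1(M)\le\frac2{M-1}.$$

*The upper bound also holds for any number of negatives if the loss is a sum of terms that each involve the score of at most one negative.*

*Proof.* Use the preceding example with $m=1$. Given $y$, the pairs $(a_y,a_{y'})$ and $(b_y,b_{y'})$ have the same law for each $y'$. Thus $L(\hat\xi)=L(\xi)$ for every loss in the statement, and Eq. 11 applies. Take $r=1+\delta$ and $\tau=M\delta/2$, and let $\delta\to0$. We have

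$$\psi(\tau)=\Big(1-\frac1M\Big)\Big(\tau-\frac{\tau^2}{2M}\Big)+O(\tau^3).$$

The numerator of Eq. 11 is asymptotic to $\delta^2/2$ and the denominator to $(M-1)\delta^2/4$. This proves the upper bound.

For the lower bound, let $n=M-1$, draw $y'\sim p_\text{n}$, and use

$$\ell=\log\frac{1+n\,e^{\xi_{y'}-\xi_y}}M$$

with the readout in Eq. 3 and $\lambda=1/n$. At a data point, $p_\text{n}$ is a mixture of the point mass at $y$, with weight $1/M$, and a residual distribution. The point mass gives $\ell=0$, and the residual gives $\mathbb Ee^\ell=e^{-g_y}$. Jensen's inequality yields $S_y\ge(n/M)g_y$. The ratio $1/M$ follows as in Theorem 1 once we prove Eq. 8.

By Jensen's inequality and symmetry in $(y,y')$, it suffices to show that $A^\lambda+B^\lambda\le2$ for

$$A=\frac{Mt}{t+n},\qquad B=\frac M{1+nt},\qquad t\ge1.$$

Equality holds at $t=1$. The derivative of $A^\lambda+B^\lambda$ has the sign of $(A/B)^{1+\lambda}-t^2$. This is nonpositive because

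$$\frac{d\log(A/B)}{d\log t}=1+\frac{(n^2-1)\,t}{(t+n)(1+nt)}\le\frac{2n}{n+1}=\frac2{1+\lambda}.\qquad∎$$

**Theorem 4.** *For $2\le m\le\sqrt M$, with absolute implied constants,*

$$2\log m-O(1)\le\rho_m(M)\log M\le2\log m+2\log\log m+O(1).$$

*Proof.* The lower bound uses a signed combination of sampled softmax losses, which we construct in Appendix A.2.

For the upper bound, let $N>m$ and $d=N-m$. The Fejér kernel $F(\theta)=\frac1d\big|\sum_{k=0}^{d-1}e^{ik\theta}\big|^2$ has degree $d-1$, mean one, and $F(0)=d$. Let $\mu_\varphi$ put mass $F(\theta_k)/N$ on $\sin^2(\theta_k/2)$, where $\theta_k=\varphi+2\pi k/N$ for $0\le k<N$. For $0\le j\le m$, the trigonometric polynomial $F(\theta)\sin^{2j}(\theta/2)$ has degree less than $N$, so its grid average equals its mean. Hence all $\mu_\varphi$ are probability measures with the same first $m$ moments.

Take $q=1$, $U\sim\mu_0$ and $U'\sim\mu_{\pi/N}$. The moments determine the law of any $m$ wrong entries, so $L(\hat\xi)=L(\xi)$ for every method. Since $U'\ge\sin^2\frac\pi{2N}\ge N^{-2}$, Eq. 10 bounds the gain by $2\log N$.

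Under $\xi$, the true label always has a top score. It is the only such label when $U=0$, which has probability $1-m/N$. Thus $\lim_{\tau\to\infty}G(\xi)\ge(1-m/N)\log M$, and

$$\rho_m(M)\le\frac{2\log N}{(1-m/N)\log M}.$$

Choosing $N=m\lceil1+\log m\rceil$ completes the proof. ∎

The upper bounds in Theorems 3 and 4 do not depend on how ties between the two models are broken, since exchanging $a$ and $b$ reverses their roles without changing the losses. Appendix A.3 shows that both bounds persist, up to constant factors, for a linear model with a single real parameter.

## 4 Results

**Size of the Ratios.** Table 1 evaluates the theorems for uniform noise on the $217{,}240$ labels of the Wikipedia-500K data as preprocessed by Bamler & Mandt (2020). The entries are worst-case bounds, and we report no experiments. We use Theorem 1(a) with $T=2+\log M$, because the large constant $K_m$ makes case (b) useful only asymptotically.

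*Table 1: Fraction of the softmax gain for $M=217{,}240$.*

| Negatives $m$ | Guaranteed | Upper bound for monotone methods |
|---|---|---|
| 1 | $4.6\times10^{-6}$ | $9.3\times10^{-6}$ |
| 2 | 0.028 | 0.13 |
| 16 | 0.14 | 0.42 |
| 1024 | 0.43 | 0.89 |

**Effect of Adversarial Noise.** Eq. 6 only requires that the comparator not exceed the auxiliary model by too much on the observed labels. If $p_\xi\le5\,p_\text{n}$ on the data, then two negatives with $T=2+\log2$ recover at least 15% of its gain, for any number of classes. One negative has no such guarantee. The example in Theorem 3 has $\tau\to0$, so its auxiliary model is already arbitrarily close to the comparator.

**Large Gains.** The ratio $2/(M-1)$ is approached when the softmax gain is small, but a separation remains at larger gains. In the one-negative example, take $u=\frac12$, $q=\frac{1+\delta}2$ and $\tau=\log(\delta M)>0$. Then $G(\xi)\ge\frac\delta2(\log(\delta M)-1)$, while Eq. 10 is at most $\delta^2$. When the softmax gains one nat, one negative may thus yield only $O(1/\log^2M)$, whereas two guarantee $\Omega(1/\log M)$.

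**Scope.** Our results concern log-likelihood and a frozen noise distribution. They do not cover samplers that follow the current model, or methods that store a normalizer for each data point. Eq. 3 is designed for the worst case, and we do not claim that it is exact in the nonparametric limit. For non-monotone losses, the exact constant at fixed $m$ remains undetermined, and we do not bound the gradient variance.

## 5 Related Work

**Bias of Sampled Losses.** Consistency of contrastive estimation is known for correctly specified or nonparametric models (Gutmann & Hyvärinen, 2010; Ma & Collins, 2018; Bamler & Mandt, 2020). For sampled softmax (Bengio & Senécal, 2003), Rawat et al. (2019) bound the gradient bias, and Pu et al. (2026) expand the bias of the loss for large $m$. Dai et al. (2026) show, under regularity conditions, that the misspecified ranking optimum approaches the softmax optimum at rate $O(1/m)$. These bounds depend on the individual problem, whereas ours hold uniformly at fixed $m$.

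**Transfer Bounds.** The closest uniform results relate contrastive and supervised losses in representation learning. Ash et al. (2022) lose a factor of order $C\log C/m$ on the loss. For balanced classes and scores bounded by $B$, Bao et al. (2022) relate the two losses within an additive window of $4\log\cosh B+2\log(1+1/m)$. Both keep the softmax readout. We compare gains and change the readout, which gives matching bounds with no score bound and no additive remainder.

**Origins of the Techniques.** Hinged log-sum-exp losses similar to Eq. 2 occur in metric learning (Oh Song et al., 2016). Predicting with exponentiated losses goes back at least to Vovk (1990). The $\log(m+1)$ ceiling of InfoNCE and the use of exchangeability are well known (Poole et al., 2019; Song & Ermon, 2020). Song & Ermon also show that down-weighting the positive sample can destroy the mutual information bound. Eq. 8 restores such a bound for our loss by rescaling it.

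The pair-averaging step is the monotonicity argument of Burda et al. (2016). Nowozin (2018) reduces bias with signed combinations of multi-sample bounds. The quadratic saving in Theorem 4 reflects a classical fact about approximating monomials (Newman & Rivlin, 1976). Moment matching is a standard source of lower bounds (Wu & Yang, 2016), and Krichene & Rendle (2020) observed that sampled ranking metrics can misorder models.

## 6 Conclusions

We determined how much of the softmax's improvement over a frozen auxiliary model negative sampling can guarantee. With one negative, or with negatives that enter the loss separately, the fraction is $\Theta(1/M)$. Two interacting negatives raise it to $\Theta(1/\log M)$, provided that the bias removal is changed as well. The optimal constant for monotone losses solves $e^c=1+mc$, and for large $m$ arbitrary losses can double it.

## Appendix

### A.1 Details of the Proof of Theorem 1

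We prove Eq. 8 in case (a), where $0<\lambda<1$. Given $m+1$ candidate labels, let $\ell_i$ be the loss with candidate $i$ as the positive and the others as negatives. We show that always

$$\sum_{i=0}^me^{-\lambda\ell_i}\le m+1.\tag{A1}$$

For independent draws from $p_\text{n}$, symmetry and Jensen's inequality then give Eq. 8. They also show that selecting candidate $i$ with probability proportional to $e^{-\lambda\ell_i}$ returns label $y$ with probability at least $p_\text{n}(y)e^{\lambda S_y}$. This is the predictor mentioned under "Cost" in Section 2.2.

**Reduction.** Normalize the exponentiated scores to $t_0,\dots,t_m$ with sum one. Put

$$R=e^T,\qquad t_*=\frac R{R+m}>\frac12,\qquad f(t)=\Big(\frac{mt}{1-t}\Big)^\lambda.$$

Then $e^{-\lambda\ell_i}=f(\min\{t_i,t_*\})$. If some $t_i$ exceeds $t_*$, lowering it to $t_*$ and scaling up the others decreases no term. It therefore suffices to bound $\sum_if(t_i)$ at a maximizer over the compact set $\{0\le t_i\le t_*,\ \sum_it_i=1\}$.

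**Boundary Case.** Suppose that one coordinate, say $t_0$, equals $t_*$. Then $1-t_i\ge t_*$ for $i\ge1$. Concavity of $t^\lambda$ bounds the sum by

$$E=R^\lambda+m\,(m/R)^\lambda.$$

**Interior Case.** Suppose that all $t_i<t_*$. They are positive because $f'(0)=\infty$. The function $f$ is strictly concave up to $(1-\lambda)/2$ and strictly convex beyond. At a maximizer, at most one coordinate lies beyond this point, and all others are equal. The maximizer thus has the form $(rs,s,\dots,s)$ with $1\le r\le R$, and its value is

$$H(r)=r^\lambda+m\Big(\frac m{r+m-1}\Big)^\lambda.$$

The derivative $H'$ has the sign of $(1+\lambda)\log\frac{r+m-1}m-(1-\lambda)\log r$. This expression is convex in $\log r$ and vanishes at $r=1$, so once positive it stays positive. Hence $H(r)\le\max\{H(1),H(R)\}\le\max\{m+1,E\}$.

**Bounding $E$.** Put $s=\frac12\log m$ and $k=\log\cosh s$, so that $R^\lambda=\frac{m+1}2=e^{s+k}$. Then $E\le m+1$ is equivalent to $\lambda s\le k$. We have $\lambda\le(s+k)/(2+2s)$, and $s(s+k)\le k(2+2s)$ by Eq. 5. This proves Eq. A1.

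### A.2 Details of the Proof of Theorem 4

We may assume that $m$ exceeds an absolute constant. Let $T=2+\log M$ and $\epsilon=1/M$. At a data point, draw $y_1,y_2,\dots$ independently from the residual distribution $(p_\text{n}-\epsilon\,\mathbf e_y)/(1-\epsilon)$. Define

$$W_j=\epsilon e^{\xi_y}+(1-\epsilon)e^{\xi_{y_j}},\qquad\bar W_r=\frac1r\sum_{j\le r}W_j,\qquad Q_r=\xi_y-\mathbb E\log\bar W_r.$$

Note that $\mathbb EW_j=Z$. Let $S^{(r)}_y$ denote $S_y$ for Eq. 2 with $r$ negatives.

**Comparison with Eq. 2.** Replacing each $y_j$ by $y$, independently with probability $\epsilon$, produces draws from $p_\text{n}$. Their mean exponentiated score $w$ has conditional expectation $\bar W_r$, and $\bar W_r\ge e\cdot e^{\xi_y-T}$. Eq. 9 with $w_0=\bar W_r$ therefore gives

$$Q_r\le S_y^{(r)}.\tag{A2}$$

**A Moment Representation.** The function $s(t)=-\log\mathbb Ee^{-tW_1}$ is a concave increasing bijection of $[0,\infty)$ with $s'(0)=Z$. Frullani's integral gives

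$$Q_r-g_y=\int_0^\infty\big(e^{-rs(t)}-e^{-rZt}\big)\frac{dt}t=\int_0^\infty e^{-rs(t)}\,d\log\frac t{s(t)}.$$

For the second equality, start the integrals at $\eta>0$. A change of variables shows that $\int_\eta^\infty e^{-rZt}\,dt/t$ and $\int_\eta^\infty e^{-rs(t)}\,d\log s(t)$ differ by at most $\log(Z\eta/s(\eta))$, which tends to zero with $\eta$.

By concavity, $t/s(t)$ is nondecreasing. Thus there is a nonnegative measure $\nu$ on $[0,1]$ with

$$Q_r-g_y=\int v^r\,d\nu(v)\qquad\text{for all }r\ge1.\tag{A3}$$

In particular, $Q_r$ is nonincreasing in $r$.

**The Loss.** Let $d=m-1$. For $v=\cos^2\theta$ with $0\le\theta\le\pi/2$, define

$$P(v)=v^2\,\frac{\sin^2(d\theta)}{d^2\sin^2\theta}=\sum_{r=2}^m\omega_rv^r.$$

This is a polynomial with $P(1)=1$. We train with $\sum_r\omega_r(\log\bar W_r-\xi_y)$, which uses $m$ negatives and has expectation $-\sum_r\omega_rQ_r$.

Let $A=(d^2-1)/3$. We claim that $d^2\csc^2(d\theta)\ge\csc^2\theta+A$. For $\theta\ge\pi/d$, this holds because $\csc^2\theta\le d^2/4$. For $\theta<\pi/d$, use the identity

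$$d^2\csc^2(d\theta)=\sum_{k=0}^{d-1}\csc^2(\theta+k\pi/d).$$

The terms with $k\ge1$ form an even convex function on $(-\pi/d,\pi/d)$ whose value at zero is $A$. This proves the claim, which rearranges to

$$0\le P(v)\le\frac{v^2}{1+A(1-v)}=\mathbb E\,v^J,$$

where $J-2$ is geometric on $\{0,1,\dots\}$ with mean $A$. Put $J'=\min\{J,M\}$. Eqs. A2 and A3 give, at every data point,

$$g_y\le\sum_r\omega_rQ_r\le\mathbb E\,Q_{J'}\le\mathbb E\,S_y^{(J')}=:\tilde S_y.\tag{A4}$$

**The Readout.** The quantity $\tilde S_y$ is defined for every label, and we use it in Eq. 3. Put $V=\log\frac{J'+1}2$. Appendix A.1 and Hölder's inequality show that $\tilde S$ satisfies Eq. 8 with $1/\lambda=T\,\mathbb E[1/V]$. By Eq. A4, the method has ratio $\lambda$.

Let $\Lambda=\log(A/2)$. Each value of $J$ has probability at most $1/A$, and $A\le M$. Hence $\Pr(V\le t)\le e^{t-\Lambda}$ for $t\le\Lambda$, and

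$$\mathbb E\frac1V=\int_0^\infty\Pr(V\le t)\,\frac{dt}{t^2}\le\frac1\Lambda+\int_{\log(3/2)}^\Lambda e^{t-\Lambda}\,\frac{dt}{t^2}=\frac1\Lambda+O(\Lambda^{-2}).$$

Thus $\lambda T\ge2\log m-O(1)$. Since $2\log m\le\log M$, replacing $T$ by $\log M$ changes only the $O(1)$ term.

### A.3 A Linear Model with One Parameter

Take uniform noise and uniform labels on $M\ge8$ classes, inputs $x\in\{0,1\}^M$, and scores $\theta x$ with $\theta\in\mathbb R$. Suppose that a method selects $\hat\theta$ by any rule from the function $\theta\mapsto L(\theta x)$, and that its gain is always at least $\rho\sup_\theta G(\theta x)$. We show that $\rho=O(1/M)$ for $m=1$ and $\rho=O(\log m/\log M)$ for $m\ge2$.

If $\mathcal D_1$ and $\mathcal D_2$ induce the same loss function, the method returns the same predictor $\hat p$ on both. Its gain on $\mathcal D_2$ is nonnegative, so

$$\rho\,\sup_\theta G_{\mathcal D_1}(\theta x)\le\operatorname{Gain}_{\mathcal D_1}(\hat p)+\operatorname{Gain}_{\mathcal D_2}(\hat p).\tag{A5}$$

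**One Negative.** Let $\epsilon,\delta>0$ be small.

- In $\mathcal D_1$, the inputs $\mathbf e_y$ and $\mathbf 1-\mathbf e_y$ have probabilities $\epsilon(1+\delta)$ and $\epsilon$ given $y$.
- In $\mathcal D_2$, for each $y'\ne y$, the inputs $\mathbf e_{y'}$ and $\mathbf 1-\mathbf e_{y'}$ have probabilities $\epsilon$ and $\epsilon(1+\delta)$.

In both cases, put the remaining mass on $\mathbf 0$ and $\mathbf 1$ so that $\Pr(x_y=1)=\frac12$. All pairs $(x_y,x_{y'})$ then have the same law under the two distributions.

Under their equal mixture, $x$ is nonconstant with probability $O(\epsilon M)$. The posterior of $y$ then differs from uniform by a factor $(1+\delta)^{\pm1}$ on one label, so its relative entropy is $O(\delta^2/M)$. The right side of Eq. A5 is at most twice the mutual information under the mixture, and is therefore $O(\epsilon\delta^2)$. As in Theorem 3, $\sup_\theta G_{\mathcal D_1}\ge(1-o(1))\,\epsilon(M-1)\delta^2/4$ as $\delta\to0$. Hence $\rho=O(1/M)$.

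**Several Negatives.** Markov's polynomial inequality states that $|P'|\le4m^2\max_{[0,1/2]}|P|$ on $[0,\frac12]$ for $\deg P\le m$. Put $B=M/(4m^2)$. By the Hahn–Banach and Riesz theorems, there is a signed measure $\sigma=\sigma_+-\sigma_-$ on $[0,\frac12]$, of total variation at most $1/B$, such that

$$P(1/M)-P(0)=\int P\,d\sigma\qquad(\deg P\le m).$$

Taking $P=1$ shows that $\sigma_+$ and $\sigma_-$ each have mass at most $1/(2B)$. Let $\mu_1$ be $\sigma_+$ plus a unit mass at $0$, and let $\mu_2$ be $\sigma_-$ plus a unit mass at $1/M$. Their moments agree up to order $m$.

In $\mathcal D_i$, give weight one to $x=\mathbf e_y$. Give weight $B\,d\mu_i(u)$ to the component in which $x_y=0$ and the other entries are independent Bernoulli$(u)$. The two distributions induce the same loss function. They also have the same total weight, which cancels in Eq. A5, so we work with unnormalized gains. At $\theta=\log M$,

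$$G_{\mathcal D_1}\ge\log(M/2)-\tfrac12\log M=\tfrac12\log(M/4).$$

Let $w$ be the average of $\hat p(y|\mathbf e_y)$ over $y$. By Jensen's inequality, the component $x=\mathbf e_y$ has gain at most $\log(Mw)$. Likewise, the component with parameter $u$ has gain at most

$$\log\mathbb E\big[M\hat p(y|x)\big]\le\log\frac{1-Mu(1-u)^{M-1}w}{1-u}.$$

Here we used that probability assigned to $j$ on the input $\mathbf e_j$ is wasted in this component. The bound is at most $\log2$ for all $u\le\frac12$, and at most $2/M-w/e$ for $u=1/M$. The right side of Eq. A5 is thus at most

$$2\log(Mw)-\frac{Bw}e+\frac{2B}M+\log2\le2\log(8m^2)+1,$$

where we maximized over $w>0$. Hence $\rho=O(\log m/\log M)$.
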